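# More Domains First Hurt, Then Help: Estimating the Multi-marginal Wasserstein Distance on Equidistant Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-marginal Wasserstein distance compares $m$ domains through one joint coupling. The generalization bound of the multi-marginal Wasserstein GAN asks for a number of samples per domain that does not depend on $m$. This leaves two questions about the distance itself: (i) can it be harder to estimate than the pairwise distances, and (ii) can many domains make up for few samples in each? We answer both for the sum-of-distances cost on $k$ equidistant points, with $k$ large. At every sufficiently small fixed additive accuracy, and for all $m\ge2$, the minimax number of samples per domain has order
$$
\sqrt k+\frac{k}{(\log k)/m+\log(2+m/\log k)} .
$$
It rises linearly from $k/\log k$ at two domains to $k$ at $\log k$ domains, and then falls to a floor of $\sqrt k$. For $m\le\log k$ and accuracy $\epsilon$ between $1/k$ and a small constant, the order is $km/(\epsilon^2\log k)$, with absolute constants. The lower bound hides a linear code in the correlations among the domains.

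## 1 Introduction

Multi-domain translation matches a source distribution to several targets. Cao et al. [1] proposed to measure all the domains at once, by multi-marginal optimal transport, and built the multi-marginal Wasserstein GAN (MWGAN) on this distance. They approximate its dual with one shared discriminator. If that discriminator has $\kappa$ parameters, their Theorem 3 gives error $\epsilon$ from about $\kappa/\epsilon^2$ samples per domain, whatever the number of domains.

The exact distance has a bound of the same form. On $k$ points each potential has $k$ parameters, and the empirical (plug-in) distance has error $\epsilon$ with $O(k/\epsilon^2)$ samples per domain. We ask how far any estimator can improve this bound. Two effects compete.

First, the joint distance depends on correlations among many domains. For two domains, the best estimator saves a factor $\log k$ over the plug-in estimator [2, 3], and this saving passes to any average of pairwise distances. It need not pass to a quantity that is not such an average.

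Second, each new domain brings new data. Cao et al. report better translations as domains are added [1, Section J]. However, the domains can be arbitrary, so samples from one say nothing about another. Any gain has to come from estimating a single number for the whole collection.

In this paper we determine the balance of these effects on equidistant points. One-hot vectors under the Euclidean cost are an example, and at fixed accuracy the results also cover random supports in high dimension. Our contributions, for large $k$ and small $\epsilon$, are the following.

- We prove a minimax lower bound for every number of domains. With $m\asymp\log k$ domains it is $\Omega(k/\epsilon^2)$, so no bound that is independent of $m$ can beat the plug-in bound by more than a constant factor.
- We show that, at fixed accuracy, further domains reduce the requirement to $O(\sqrt k+k/\log(2+m/\log k))$ samples each. With enough domains this is far too few to learn any one of them.
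- We match the lower bound for all $m$ at fixed $\epsilon$. For $m\le\log k$ and $\epsilon\ge1/k$ we match it up to an absolute constant.

All results concern the exact distance, which is Problem 1 of [1]. They do not bound the shared-discriminator surrogate or image quality.

## 2 Related Work

**Statistics of multi-marginal transport.** Upper bounds are known for the MWGAN objective [1], for empirical barycenter costs [4] and for entropic multi-marginal transport [5]. Gao et al. [6] prove minimax lower bounds for a quadratic cost, using a two-point argument and the two-marginal case. On the line, barycenters of many sparsely sampled measures are studied in [7, 8]. There a single coupling is optimal for all pairs at once. On equidistant points this fails [9], and the failure drives our lower bound. We know of no earlier result in which the sample complexity of a transport cost is non-monotone in the number of marginals.

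**Estimating properties of distributions.** The closest work is our case $m=2$, the estimation of total variation. Valiant and Valiant [2] and Jiao, Han and Weissman [3] obtained the order $k/(\epsilon^2\log k)$. For several populations, Raghunathan, Valiant and Zou [10] estimate the number of unseen elements with an accuracy that does not depend on the number of populations. For many coins tossed $n$ times each, the distribution of biases can be learned to error $1/n$ instead of $1/\sqrt n$ [11, 12]. The floor $\sqrt k$ is a related effect. It also parallels the $\tilde\Omega(\sqrt k)$ polynomial-method bound for statistical distance [13].

**Techniques.** We adapt four known ideas: moment-matching priors [14, 2], deconvolution kernels [15], the link between multi-marginal transport and barycenters [16], and the use of local algorithms to estimate optimal values [17]. The new ingredients are the coded instances with their explicit potentials, and a bounded-degree formulation of the distance.

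## 3 Problem Definition

**Notation.** Let $[k]=\{1,\dots,k\}$. There are $m\ge2$ domains; in the notation of [1], $m=N+1$. Their distributions on $[k]$ are $\mu=(\mu_1,\dots,\mu_m)$. For real arrays we put $\|\mu-\nu\|=\frac1m\sum_i\|\mu_i-\nu_i\|_1$. Total variation distance is written $\mathrm{TV}$. Logarithms are natural, and constants are absolute unless a dependence is indicated.

**The cost.** We use the sum-of-distances cost of [1, Section B], normalized:
$$
c(x_1,\dots,x_m)=\frac1{m^2}\sum_{i,j}d(x_i,x_j).
$$
Unless stated otherwise, $d(x,y)=\mathbf 1\{x\ne y\}$. For a tuple, let $S_x=\{i:x_i=x\}$ and $s_x=|S_x|/m$. Then $c=1-\sum_xs_x^2$.

**Problem 1 (Multi-marginal Wasserstein distance).** With $\gamma$ ranging over couplings of $\mu_1,\dots,\mu_m$,
$$
W(\mu)=\min_\gamma\mathbb E_\gamma c=\max\Big\{\sum_{i,x}f_i(x)\mu_i(x):\ \sum_if_i(x_i)\le c(x_1,\dots,x_m)\text{ for all tuples}\Big\}.
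$$

**Problem 2 (Sample complexity).** Find the least $n=n^*(k,m,\epsilon)$ with the following property. Some randomized estimator, given $n$ independent samples from each domain, satisfies $|\hat W-W(\mu)|\le\epsilon$ with probability at least $2/3$, for every $\mu$.

We compare $W$ with the pairwise average $W_{\rm pair}(\mu)=\frac1{2m^2}\sum_{i,j}\|\mu_i-\mu_j\|_1$. Section A records the elementary bounds
$$
W_{\rm pair}\le W\le2W_{\rm pair},\qquad|W(\mu)-W(\nu)|\le\|\mu-\nu\|,\qquad n^*\le\lceil9k/\epsilon^2\rceil. \tag{1}
$$

## 4 Hard Instances and Estimators

### 4.1 Hiding the Law of One Entry

Most of our hard instances have the form $\mu_i(x)\approx(1+t\xi_{x,i})/k$, with random $\xi_{x,i}$ and $t\asymp\epsilon$. The first two lemmas show that, after a small change to the law of $\xi_{x,i}$, a small sample reveals little about that law beyond its mean.

**Lemma 1 (Matched priors).** *Let $\pi_0^\circ,\pi_1^\circ$ be finitely supported laws on $\mathbb R$ with the same mean, and let $\eta>0$. There are $\beta>0$ and laws $\pi_0,\pi_1$, with all moments finite, whose characteristic functions agree on $[-\beta,\beta]$ and which satisfy $\int(1+|y|)\,d|\pi_j-\pi_j^\circ|\le\eta$. If the $\pi_j^\circ$ are both symmetric, or are reflections of each other, the same holds for the $\pi_j$.*

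**Lemma 2 (Poisson mixtures).** *Suppose the characteristic functions of $\pi_0,\pi_1$ agree on $[-\beta,\beta]$. For $\lambda,t>0$, let $P_j$ be the law of a Poisson variable with mean $\lambda(1+t\xi+t^2\xi^2/2)$, where $\xi\sim\pi_j$. Then*
$$\mathrm{TV}(P_0,P_1)\le4\exp\big(-\beta^2/(8\lambda t^2)\big).$$

### 4.2 Hiding a Correlation among Domains

Give each point $x$ a sign vector $z_x$ recording which domains have extra mass at $x$. Two points with opposite sign vectors can be coupled cheaply, because every domain that lacks mass at one has it at the other. We draw the sign vectors either uniformly, so that opposite pairs abound, or from a code with no nearly opposite words. Small sets of domains cannot distinguish the two cases. The next lemma certifies the extra cost in the second case.

**Lemma 3 (Feasible potentials).** *For each $x\in[k]$, let $z_x\in\{-1,0,1\}^m$ and $\varphi_x\in[-1.04,0.94]^m$ both have coordinate sum zero, with $\frac1m\|\varphi_x-0.54z_x\|_1\le0.004$. Suppose that, for all $x,y$, at most $0.85m$ indices $i$ have $z_{x,i}=1$ or $z_{y,i}=1$. Then $f_i(x)=\varphi_{x,i}/m$ is feasible in Problem 1.*

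### 4.3 Simulating a Larger Sample

Let $Y_j\sim\mathrm{Poi}(np_j)$, $j\in[J]$, be independent counts. Given the counts, draw independent $V_j\ge0$ such that $V_j^2$ is chi-square with $2Y_j+1$ degrees of freedom. For a measurable $\psi:\mathbb R_+^J\to\mathbb R$ of at most linear growth and a kernel $G_b$, put
$$
\psi^\sharp=\int_{\mathbb R^J}\psi\Big(\big((V_j+v_j)^2/(2n)\big)_{j\le J}\Big)\prod_jG_b(v_j)\,dv. \tag{2}
$$

**Lemma 4 (Amplification).** *There is $C_0\ge1$ such that every $b\ge1$ admits an even Schwartz function $G_b$ with*
$$\int G_b=1,\qquad M_b:=\int(1+v^2)|G_b(v)|\,dv\le e^{C_0b^2},$$
*for which $\mathbb E\psi^\sharp=\mathbb E\psi(\tilde p)$. Here $\tilde p\in\mathbb R_+^J$ is a random vector that does not depend on $\psi$, and*
$$\mathbb E|\tilde p_j-p_j|\le C_0\Big(\sqrt{\frac{p_j}{nb^2}}+\frac1{nb^2}\Big).$$

Thus $n$ samples give the bias of $nb^2$ samples. The fluctuations grow by up to a factor $M_b$ for each coordinate on which $\psi$ depends. We therefore express $W$ through functions of few coordinates.

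### 4.4 Two Formulations of the Distance

Write $A(\mu)=1-W(\mu)=\max_\gamma\mathbb E_\gamma\sum_xs_x^2$.

**Few domains.** Let $\mathcal A$ be the set of real functions $\alpha$ on subsets of $[m]$ such that:

- $\alpha(\emptyset)=0$;
- $|\alpha(S\cup\{i\})-\alpha(S)|\le3/m$ for all $S$ and $i$;
- $\sum_{S\in\Pi}\alpha(S)\ge\sum_{S\in\Pi}|S|^2/m^2$ for every partition $\Pi$ of $[m]$.

For $u\in\mathbb R_+^m$ put
$$\psi_\alpha(u)=\max\Big\{\sum_{S\ne\emptyset}\alpha(S)q_S:\ q\ge0,\ \sum_{S\ni i}q_S=u_i\text{ for all }i\Big\}.$$

**Lemma 5 (Dual formulation).** *We have $A(\mu)=\min_{\alpha\in\mathcal A}\sum_x\psi_\alpha(\mu_1(x),\dots,\mu_m(x))$. Each $\psi_\alpha$ is $(3/m)$-Lipschitz in $\ell_1$.*

**Many domains.** Fix $\delta$ with $1/\delta$ a positive integer, and put $\ell=k/\delta^3$ and $D=\delta^{-4}$. A *template* $H$ is a list of vectors $w_1,\dots,w_\ell\in\{0,\delta,2\delta,\dots\}^k$ with $\|w_a\|_1\le1$. There are at most $(k+1)^{\ell/\delta}$ templates.

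The *edges* of $H$ are the pairs $e=(a,x)$ with $w_e:=w_a(x)>0$. There are at most $\ell/\delta=kD$ of them. List the $\deg(x)$ edges at $x$ by increasing $a$, and cut the list into *groups* of size $D$, the last possibly smaller. There are at most $2k$ groups in total. In domain $i$, a group $v$ at $x$ receives the mass $p^{H,i}_v=\mu_i(x)|v|/\deg(x)$.

For any nonnegative vector $p$ indexed by the groups, define
$$
\Phi_H(p)=\frac1\ell\max\Big\{\sum_e2w_eq_e:\ q\ge0,\ \sum_{e\ni a}q_e\le1\ \forall a,\ \sum_{e\in v}q_e\le\ell p_v\ \forall v\Big\}-\frac1\ell\sum_a\|w_a\|_2^2. \tag{3}
$$

**Lemma 6 (Local formulation).**

*(a) $A(\mu)-6\delta\le\max_H\frac1m\sum_i\Phi_H(p^{H,i})\le A(\mu)$.*

*(b) Each $\Phi_H$ is 2-Lipschitz in $\ell_1$, and is uniformly within $\delta$ of a function $\frac1\ell\sum_j\psi_j$ with at most $3\ell$ measurable terms satisfying $|\psi_j|\le2D$. Each term depends on at most $R$ coordinates, and each coordinate affects at most $R$ terms. Here $R\ge1$ depends only on $\delta$.*

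> **Algorithm 1 (Estimator for many domains).**
> **Input:** $2n$ samples per domain; parameters $\delta$ and $b$.
> 1. For each domain draw $n_i\sim\mathrm{Poi}(n)$ and keep its first $n_i$ samples. If $n_i>2n$, set $\hat\Phi_{H,i}=0$ for all $H$ and skip Steps 2–3 for that domain.
> 2. For each template $H$, send each kept sample $x$ to a group $v$ at $x$ with probability $|v|/\deg(x)$. Discard it if $\deg(x)=0$.
> 3. From the group counts of domain $i$, compute $\hat\Phi_{H,i}=\frac1\ell\sum_j\psi_j^\sharp$.
>
> **Output:** $\hat W=1-\max_H\frac1m\sum_i\hat\Phi_{H,i}$.

## 5 Theoretical Analysis

Define
$$L=L(k,m)=\frac{\log k}m+\log\Big(2+\frac m{\log k}\Big).$$
There are absolute constants $k_0$ and $\epsilon_0\in(0,0.002]$ for which the following hold.

**Theorem 1 (Lower bound).** *For $k\ge k_0$, $m\ge2$ and $0<\epsilon\le\epsilon_0$,*
$$n^*(k,m,\epsilon)\gtrsim\frac{\sqrt k}\epsilon+\frac k{\epsilon^2L}.$$
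*The same holds for every metric on $[k]$ whose nonzero distances lie in $[1,1.001]$.*

**Theorem 2 (Upper bounds).** *Let $k\ge k_0$ and $0<\epsilon<1$.*

*(a) If $2\le m\le\log k$ and $\epsilon\ge1/k$, then $n^*\lesssim km/(\epsilon^2\log k)$.*

*(b) If $m\ge\log k$, then $n^*\le C_\epsilon(\sqrt k+k/L)$, where $C_\epsilon$ depends only on $\epsilon$.*

**Corollary 1 (Sample complexity).** *Let $k\ge k_0$ and $0<\epsilon\le\epsilon_0$.*

*(a) For all $m\ge2$, $n^*\asymp_\epsilon\sqrt k+k/L$. This remains true for every metric whose nonzero distances lie in $[1,1+\epsilon/2]$.*

*(b) If $2\le m\le\log k$ and $\epsilon\ge1/k$, then $n^*\asymp km/(\epsilon^2\log k)$.*

*(c) $\sup_mn^*(k,m,\epsilon)\asymp k/\epsilon^2$.*

**Table 1: Samples per domain at small fixed accuracy.**

| Number of domains $m$ | $2$ | $\sqrt{\log k}$ | $\log k$ | $\log^2k$ | $k$ | $\ge e^{\sqrt k}$ |
|---|---|---|---|---|---|---|
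| Order of $n^*$ | $k/\log k$ | $k/\sqrt{\log k}$ | $k$ | $k/\log\log k$ | $k/\log k$ | $\sqrt k$ |

After the peak, $k^{\Omega(1)}$ domains are needed just to return to the two-domain requirement.

**Remark 1.** The rise is caused by the joint coupling. For $\epsilon\ge1/k$, the estimator of [3] has mean squared error at most $\epsilon^2$ for one total variation distance from $O(k/(\epsilon^2\log k))$ samples. Averaging it over pairs estimates $W_{\rm pair}$ at that cost for every $m$. At $m\asymp\log k$, estimating $W$ takes $\Omega(\log k)$ times more samples, although $W$ and $W_{\rm pair}$ are within a factor of two.

**Remark 2.** Take $k$ uniformly random binary images with at least $C\epsilon^{-2}\log k$ pixels. By Hoeffding's inequality, with high probability their Euclidean distances agree up to a factor $1+\epsilon/2$. After rescaling, Corollary 1(a) applies to such a support.

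## 6 Conclusion

On equidistant points and at small fixed accuracy, we have determined how many samples per domain the multi-marginal Wasserstein distance requires. The plug-in bound is optimal at about $\log k$ domains and can be improved on either side, but never below order $\sqrt k$. We leave open the sharp dependence on $\epsilon$ when $m\gg\log k$, and the corresponding law for general metrics. Algorithm 1 searches over all templates, so finding an efficient estimator for many domains is also open.

## References

[1] J. Cao, L. Mo, Y. Zhang, K. Jia, C. Shen, M. Tan. Multi-marginal Wasserstein GAN. NeurIPS, 2019. arXiv:1911.00888.

[2] G. Valiant, P. Valiant. The power of linear estimators. FOCS, 2011.

[3] J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. IEEE Trans. Inform. Theory, 2018.

[4] F. Heinemann, A. Munk, Y. Zemel. Randomised Wasserstein barycenter computation: resampling with statistical guarantees. arXiv:2012.06397.

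[5] D. Tsur, Z. Goldfeld, K. Greenewald, H. Permuter. Neural estimation for scaling entropic multimarginal optimal transport. arXiv:2506.00573.

[6] Z. Gao, S. Ge, J. Qian. Bridging multiple worlds: multi-marginal optimal transport for causal partial-identification problem. arXiv:2406.07868.

[7] J. Peng, F. Stijven, L. Wang, P. B. Gilbert. Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. arXiv:2606.10096.

[8] Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086.

[9] O. Angel, Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv preprint, 2019.

[10] A. Raghunathan, G. Valiant, J. Zou. Estimating the unseen from multiple populations. ICML, 2017.

[11] K. Tian, W. Kong, G. Valiant. Learning populations of parameters. NeurIPS, 2017.

[12] R. K. Vinayak, W. Kong, G. Valiant, S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. ICML, 2019.

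[13] M. Bun, R. Kothari, J. Thaler. The polynomial method strikes back: tight quantum query bounds via dual polynomials. STOC, 2018.

[14] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields, 1999.

[15] L. Stefanski, R. Carroll. Deconvoluting kernel density estimators. Statistics, 1990.

[16] M. Agueh, G. Carlier. Barycenters in the Wasserstein space. SIAM J. Math. Anal., 2011.

[17] M. Parnas, D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. Theoret. Comput. Sci., 2007.

---

# Supplementary Materials

**Organization.** Section A collects standard facts. Section B proves Lemmas 1–3, and Section C proves Theorem 1. Section D proves Lemmas 4–6. Section E proves Theorem 2 and Corollary 1.

## A Preliminaries

**Proof of (1).** Every coupling has $\mathbb P(X_i\ne X_j)\ge\mathrm{TV}(\mu_i,\mu_j)$, so $W\ge W_{\rm pair}$. Coupling every domain optimally to one uniformly chosen domain gives $W\le2W_{\rm pair}$, by the triangle inequality.

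Changing one coordinate changes $c$ by at most $2/m$. A coupling of $\mu$ becomes a coupling of $\nu$ by changing coordinate $i$ with probability $\frac12\|\mu_i-\nu_i\|_1$. This gives the Lipschitz bound. The empirical measures satisfy $\mathbb E\|\hat\mu-\mu\|\le\sqrt{k/n}$, and Markov's inequality gives the bound on $n^*$. ∎

We use the following standard facts.

- **Pólya's criterion.** An even continuous function that is convex on $[0,\infty)$ and tends to zero is the Fourier transform of a finite positive measure.
- **Noncentral chi-square.** If $Y\sim\mathrm{Poi}(\theta^2/2)$, a chi-square variable with $2Y+1$ degrees of freedom has the law of $(\theta+Z)^2$, where $Z$ is standard normal.
- **Bernstein's inequality.** For $y\ge1$, a sum of independent variables with subexponential norms $a_j$ deviates from its mean by more than $Cy\|a\|_2$ with probability at most $2e^{-y}$.
- **McDiarmid's inequality.** If changing the $j$-th independent input changes a function by at most $a_j$, it deviates from its mean by more than $y$ with probability at most $2\exp(-2y^2/\|a\|_2^2)$.
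- **Projected subgradient descent.** For a convex function on a compact convex set of diameter at most $\rho$, with subgradients of norm at most $G$, use step size $\rho/(G\sqrt T)$. The average value over the first $T$ iterates is within $\rho G/\sqrt T$ of the minimum.

## B Proofs of Lemmas 1–3

### B.1 Proof of Lemma 1

Fix a real even Schwartz function $\chi$ with $\hat\chi=1$ on $[-1,1]$. Let $\chi_\beta(y)=\beta\chi(\beta y)$, and put $\tau=\pi_0^\circ-\pi_1^\circ$ and $\sigma=\tau*\chi_\beta$.

The measure $\tau$ has bounded support and annihilates affine functions. Also $\int(1+|y|)|\chi_\beta''(y-v)|\,dy=O(\beta)$ as $\beta\to0$, uniformly for bounded $v$. Taylor's formula therefore gives $\int(1+|y|)|\sigma|=O(\beta)$, with a constant depending on $\tau$.

Since $\int\sigma=0$, we may set $Z=1+\int\sigma_+=1+\int\sigma_-$ and
$$\pi_0=(\pi_0^\circ+\sigma_-)/Z,\qquad\pi_1=(\pi_1^\circ+\sigma_+)/Z.$$
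These are probability laws with all moments finite. They are close enough to the $\pi_j^\circ$ when $\beta$ is small. Their difference has Fourier transform $\hat\tau(1-\hat\chi_\beta)/Z$, which vanishes on $[-\beta,\beta]$.

In the symmetric case $\sigma$ is even, and in the reflected case it is odd. This proves the last claim. In both cases the $\pi_j$ have mean zero, since their means agree. ∎

### B.2 Proof of Lemma 2

We use the classical band-limited approximation of functions that are bounded in a strip. Let $\Lambda(y)=\frac\lambda2(1+(1+ty)^2)$. For a finitely supported $g:\{0,1,\dots\}\to[-1,1]$, put
$$F(y)=\sum_jg(j)e^{-\Lambda(y)}\Lambda(y)^j/j!.$$
This is a polynomial times a Gaussian. For complex $y$,
$$|F(y)|\le e^{|\Lambda(y)|-\operatorname{Re}\Lambda(y)}\le e^{\lambda t^2(\operatorname{Im}y)^2}.$$

Set $h=\beta/(2\lambda t^2)$ and $a=h\beta$. The claim is $\mathrm{TV}\le4e^{-a/4}$, so we may assume $a\ge1$. The function $F_h(y)=F(y+\mathrm ih)+F(y-\mathrm ih)$ is bounded by $2e^{a/2}$ on $\mathbb R$, and $\hat F_h(s)=2\cosh(hs)\hat F(s)$.

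Let $\Psi(s)=1/(2\cosh hs)$ for $|s|\ge\beta$. Extend $\Psi$ evenly, using the tangent line at $\beta$ on $[0,\beta]$. Since $1/\cosh$ is convex on $[1,\infty)$, Pólya's criterion gives $\Psi=\hat\rho$ for a positive measure $\rho$ of mass $\Psi(0)\le(1+a)e^{-a}$.

The integrable function $F-F_h*\rho$ has Fourier transform supported in $[-\beta,\beta]$. By Fourier inversion it has the same integral under $\pi_0$ and $\pi_1$. Hence
$$\Big|\int F\,d(\pi_0-\pi_1)\Big|\le2\|F_h*\rho\|_\infty\le4(1+a)e^{-a/2}\le8e^{-a/4}.$$
The supremum of the left side over $g$ is $2\,\mathrm{TV}(P_0,P_1)$. ∎

### B.3 Proof of Lemma 3

Fix a tuple. Put $g_x=\frac1m\sum_{i\in S_x}\varphi_{x,i}$ and $e_x=g_x+s_x^2-0.95s_x$. Since $\sum_xs_x=1$, feasibility is the inequality $\sum_xe_x\le0.05$. The hypotheses give
$$g_x\le0.94s_x,\qquad g_x\le1.04(1-s_x),\qquad g_x\le0.54\min(s_x,1-s_x)+0.004.$$
With $s=s_x$, these yield the following bounds.

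| Range of $s$ | Upper bound on $e_x$ |
|---|---|
| $[0,0.01]$ | $s(s-0.01)$ |
| $[0.01,0.5]$ | $(s-0.01)(s-0.4)$ |
| $[0.5,0.99]$ | $(s-0.5)(s-0.99)+0.049$ |
| $[0.99,1]$ | $(s-0.99)(s-1)+0.05$ |

Thus $e_x\le0.05$ always, and $e_x\le0$ when $s_x\le0.4$. It remains to treat the case where exactly two points $x,y$ have $s_x,s_y>0.4$.

Both values then lie in $[0.4,0.6]$, where $s^2-0.95s\le-0.21$. The sets $S_x$ and $S_y$ are disjoint, so $g_x+g_y\le0.54\cdot0.85+0.008=0.467$. Hence $e_x+e_y\le0.047$. ∎

## C Proof of Theorem 1

Put $t=300\epsilon$ and $\eta=10^{-7}$. In this section $o(1)$ tends to zero in probability as $k\to\infty$ and $t\to0$, uniformly in $m$.

We construct three pairs of priors $\mathsf H_0,\mathsf H_1$ on $\mu$. Call a pair *separated* if there are $a,a'$ with $a'-1.001a\ge0.008$ such that
$$\mathbb P_{\mathsf H_0}(W\le at)\ge0.99,\qquad\mathbb P_{\mathsf H_1}(W\ge a't)\ge0.99.$$
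For any metric allowed in the theorem, the distance lies between $W$ and $1.001W$. Since $0.008t>2\epsilon$, an estimator as in Problem 2 distinguishes a separated pair with probability at least $2/3-0.01$ under each hypothesis.

Apply Lemma 1 twice with accuracy $\eta$, and let $\beta$ be the smaller of the two resulting constants.

- The laws $\delta_0$ and $\frac12(\delta_{-1}+\delta_1)$ give symmetric laws $\pi_0,\pi_1$.
- The mean-zero law $(1-\eta)\delta_1+\eta\delta_{1-1/\eta}$ and its reflection give a law $\pi$ and its reflection.

These laws are fixed, so their moments are absolute constants. For $\zeta\sim\pi$,
$$
\mathbb P(\zeta<0)\le2\eta,\quad\mathbb E\zeta_+=\mathbb E\zeta_-\ge1-2\eta,\quad\mathbb E|\zeta|\le2,\quad\mathbb E|\zeta-1|\le1+\eta. \tag{4}
$$

### C.1 The Floor

Under $\mathsf H_j$, let all $\xi_{x,i}$ be independent with law $\pi_j$. For $x<k$ define
$$h_{x,i}=\sin^2\frac{1+t\xi_{x,i}}{2\sqrt k},\qquad\mu_i(x)=h_{x,i}\prod_{y<x}(1-h_{y,i}),$$
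and put the remaining mass on $k$.

**The samples have the same law.** The probability of a given sequence of $n$ samples from $\mu_i$ is a polynomial of degree at most $n$ in each $h_{x,i}$. It is therefore a linear combination of products $\prod_xe^{\mathrm iu_x\xi_{x,i}}$ with $|u_x|\le nt/\sqrt k$. If $n\le\beta\sqrt k/t$, its expectation is the same under both hypotheses. The domains are independent, so all the data have the same law.

**The pair is separated.** Let $\mu^\circ$ be the distribution obtained from $\xi=0$. Using the same uniform variables for the successive stopping decisions gives
$$\mathrm{TV}(\mu_i,\mu^\circ)\le\sum_x\Big|h_{x,i}-\sin^2\frac1{2\sqrt k}\Big|\le\frac1{4k}\sum_x\big(2t|\xi_{x,i}|+t^2\xi_{x,i}^2\big).$$
By (1), under $\mathsf H_0$ we have $\mathbb EW\le2\eta t$ for small $t$. Thus $W\le200\eta t$ with probability at least $0.99$.

Under $\mathsf H_1$, fix $i\ne j$. With probability tending to one, $\sum_xh_{x,i}$ and $\sum_xh_{x,j}$ are at most $1/2$, and at least $0.4k$ points have $\{\xi_{x,i},\xi_{x,j}\}=\{-1,1\}$. At each such point,
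$$|h_{x,i}-h_{x,j}|=\sin(1/\sqrt k)\sin(t/\sqrt k)\ge t/(2k).$$
On this event the tail masses $T_{x,i}=\mu_i(\{x,\dots,k\})$ are at least $1/2$. Sum the absolute values in the identity
$$T_{x,i}(h_{x,i}-h_{x,j})=\mu_i(x)-\mu_j(x)+h_{x,j}(T_{x,j}-T_{x,i})$$
over $x<k$. This gives $t/10\le\frac52\mathrm{TV}(\mu_i,\mu_j)$, so $\mathrm{TV}(\mu_i,\mu_j)\ge t/25$.

By Markov's inequality, with probability tending to one this holds for at least half of the pairs $i\ne j$. Then $W\ge W_{\rm pair}\ge t/100$. The pair is separated, and we conclude that
$$n^*>\beta\sqrt k/t. \tag{5}$$

### C.2 A Poisson Experiment

The other two pairs use arrays $\xi$ with independent and identically distributed columns $(\xi_{x,i})_{i\le m}$. The entries have mean zero and bounded second moments. Set
$$\tilde\mu_i(x)=\frac{1+t\xi_{x,i}+t^2\xi_{x,i}^2/2}k\ge\frac1{2k},\qquad\mu_i=\frac{\tilde\mu_i}{\|\tilde\mu_i\|_1},\qquad\nu_i(x)=\frac{1+t\xi_{x,i}}k.$$
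Since $\|\mu_i-\tilde\mu_i\|_1=\big|\|\tilde\mu_i\|_1-1\big|$, we have
$$\mathbb E\|\mu-\nu\|=O(t^2+t/\sqrt k),\qquad\text{so}\qquad\|\mu-\nu\|=t\,o(1). \tag{6}$$
Every average over $x$ below has independent terms with bounded second moments. By Chebyshev's inequality it equals its mean up to $o(1)$.

Observe conditionally independent counts $Y_{x,i}\sim\mathrm{Poi}(4n\tilde\mu_i(x))$. Domain $i$ then supplies a Poisson number of independent samples from $\mu_i$, with mean at least $2n$. If $n\ge4\log(100m)$, all domains supply at least $n$ samples with probability at least $1-me^{-n/4}\ge0.99$. Consequently, for a separated pair,
$$
n\ge\max\{n^*,4\log(100m)\}\ \Longrightarrow\ \mathrm{TV}(\mathrm{Law}_0Y,\mathrm{Law}_1Y)\ge1/4. \tag{7}
$$
For a single count, Lemma 2 gives the bound
$$\tau=4\exp\big(-\beta^2k/(32nt^2)\big).$$

### C.3 A Bounded Number of Domains

Let $m\le m_0$, where $m_0$ is the absolute constant chosen in C.4. Under $\mathsf H_j$, take all $\xi_{x,i}$ independent with law $\pi_j$.

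Under $\mathsf H_0$, comparison with uniform marginals gives $W\le t(\eta+o(1))$. Under $\mathsf H_1$, two independent entries have $\mathbb E|\xi-\xi'|\ge0.99$, so
$$W\ge W_{\rm pair}(\nu)-\|\mu-\nu\|\ge t(0.99/4-o(1)).$$
The pair is separated. The two laws of $Y$ are within $km\tau$ in total variation. Since $\log(km)\lesssim L$ in this range, that distance is below $1/4$ when $n\le c_1k/(t^2L)$, for a small absolute constant $c_1$.

### C.4 The Coded Instances

Let $m>m_0$. Define
$$r_1=\lfloor\tfrac12\log_2k\rfloor,\qquad B=\lceil m/(2r_1)\rceil,\qquad r=\lfloor m/(2B)\rfloor.$$
Then $r\asymp\min(m,\log k)$, and
$$2^r\le\sqrt k,\qquad1-\frac1r\le\frac{2Br}m\le1,\qquad\log(2B)+\frac{\log k}r\lesssim L. \tag{8}$$
Choose $m_0$ and $k_0$ so large that $r\ge10^4$ and the following code exists.

**The code.** There is a subgroup $\mathcal C\subset\{\pm1\}^r$ with two properties. Any two words differ in at most $0.7r$ positions. A uniform word $\omega$ satisfies $\mathbb E\prod_{g\in I}\omega_g=0$ whenever $1\le|I|\le r/100$.

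To see this, take the row space of a uniform $\lfloor r/10\rfloor\times r$ matrix over $\mathbb F_2$. Some word has weight above $0.7r$ with probability at most $2^{r/10}e^{-0.08r}$. Some nonempty set of at most $r/100$ columns sums to zero with probability at most $2^{0.081r-\lfloor r/10\rfloor}$. Both bounds tend to zero.

**The priors.** For $\omega\in\{\pm1\}^r$, let $z(\omega)\in\{-1,0,1\}^m$ consist of $r$ blocks followed by $m-2Br$ zeros. Block $g$ contains $B$ copies of $\omega_g$ and then $B$ copies of $-\omega_g$.

Draw independent words $\omega_x$, uniformly from $\{\pm1\}^r$ under $\mathsf H_0$ and uniformly from $\mathcal C$ under $\mathsf H_1$. Put $z_x=z(\omega_x)$ and
$$\xi_{x,i}=z_{x,i}\zeta_{x,i},$$
where the $\zeta_{x,i}\sim\pi$ are independent of each other and of the words.

**The cost under $\mathsf H_0$.** Form as many disjoint pairs of points with opposite words as possible. The expected number of unpaired points is at most $2^{r-1}\sqrt{2k/2^r}\le k^{3/4}$. Let $\mu_i'(x)=(1+tz_{x,i})/k$ at paired points and $\mu_i'(x)=1/k$ elsewhere. These are probability vectors.

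To couple them, draw one uniform point. If it is unpaired, all domains output it. If it belongs to a pair $(x,x')$, draw a common uniform $U\in[0,1]$. Domain $i$ outputs $x$ when $U\le(1+tz_{x,i})/2$, and outputs $x'$ otherwise.

The domains disagree with probability at most $t$, and a tuple with two values costs at most $1/2$. So $W(\mu')\le t/2$. By (4), $\|\nu-\mu'\|\le t(1+\eta+o(1))$. With (1) and (6), this gives
$$W(\mu)\le t(1.5+\eta+o(1)). \tag{9}$$

**The cost under $\mathsf H_1$.** Call $(x,i)$ a *spike* if $\zeta_{x,i}<0$. Call $x$ *good* if it has at most $m/1000$ spikes. Define
$$
\varphi^0_{x,i}=\begin{cases}0.938&\text{at a spike with }z_{x,i}=-1,\\-1.038&\text{at a spike with }z_{x,i}=1,\\0.54z_{x,i}&\text{otherwise.}\end{cases}
$$
For good $x$ we have $\frac1m\|\varphi_x^0-0.54z_x\|_1\le0.002$. The mean of $\varphi_x^0$ is therefore at most $0.002$ in absolute value. Subtract that mean to obtain $\varphi_x$. For the other points, set $\varphi_x=0$ and use the zero sign vector in Lemma 3.

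For any two codewords, at most $B(r+0.7r)\le0.85m$ indices carry a $1$ in either sign vector. So Lemma 3 applies. Since each $\varphi_x$ sums to zero,
$$W(\mu)\ge\frac tk\sum_xU_x-1.04\|\mu-\nu\|,\qquad U_x=\frac1m\sum_i\varphi_{x,i}\xi_{x,i}.$$

With $\zeta=\zeta_{x,i}$, the product $\varphi^0_{x,i}\xi_{x,i}$ equals $0.54\zeta_++1.038\zeta_-$ when $z_{x,i}=1$. It equals $0.54\zeta_++0.938\zeta_-$ when $z_{x,i}=-1$. Both expressions are nonnegative, and each occurs for $Br$ indices.

As $m\ge2000$, the point $x$ is good whenever the indices other than $i$ contain at most $m/2000$ spikes. That event is independent of $\zeta_{x,i}$ and $\omega_x$. By Markov's inequality it has probability at least $1-4000\eta$. The centering changes $\mathbb EU_x$ by at most $0.002\,\mathbb E|\zeta|$. Hence
$$\mathbb EU_x\ge1.528(1-1/r)(1-4000\eta)(1-2\eta)-0.004\ge1.52.$$
Thus $W(\mu)\ge t(1.52-o(1))$. Together with (9), this shows that the pair is separated, with $a=1.505$ and $a'=1.515$.

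**The counts are nearly indistinguishable.** Fix $x$. Given $\omega_x$, its blocks of counts are independent. Block $g$ has law $Q_+$ or $Q_-$ according to the sign of $\omega_{x,g}$. Lemma 2, applied to $\pi$ and its reflection, gives $\mathrm{TV}(Q_+,Q_-)\le2B\tau$. Write $Q_\pm=\bar Q\pm\Delta$, so that $\|\Delta\|_1\le2B\tau$.

The joint law of the blocks is
$$\sum_{I\subset[r]}\Big(\mathbb E\prod_{g\in I}\omega_{x,g}\Big)\,\Delta^{\otimes I}\otimes\bar Q^{\otimes([r]\setminus I)}.$$
Under $\mathsf H_0$ only $I=\emptyset$ survives. Under $\mathsf H_1$ every other surviving term has $|I|>r/100$. The counts outside the blocks are independent of the blocks and have the same law under both hypotheses. Summing over the $k$ independent columns, we obtain, whenever $2B\tau\le1$,
$$\mathrm{TV}(\mathrm{Law}_0Y,\mathrm{Law}_1Y)\le k\,2^r(2B\tau)^{r/100}.$$
By (8), this is below $1/4$ when $n\le c_1k/(t^2L)$, after decreasing $c_1$ if necessary.

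### C.5 Combining the Bounds

Put $K=k/(\epsilon^2L)$. By (7), C.3 and C.4,
$$\max\{n^*,\lceil4\log(100m)\rceil\}\gtrsim K.$$
If the maximum is $n^*$, then $n^*\gtrsim K$. Otherwise $K\lesssim\log m\le L+\log\log k$. In that case either $K\lesssim L$, which gives $K^2\lesssim KL=k/\epsilon^2$, or $K\lesssim\log\log k$. Both imply $K\lesssim\sqrt k/\epsilon$, and (5) again gives $n^*\gtrsim K$. Together with (5), this proves the theorem. ∎

## D Proofs of Lemmas 4–6

### D.1 Proof of Lemma 4

Fix an even Schwartz probability density $\phi$ with $\hat\phi$ supported in $[-1,1]$. For example, normalize the square of the inverse Fourier transform of an even smooth bump on $[-1/2,1/2]$. Define
$$\hat G_b(s)=\hat\phi(s/b)\,e^{s^2/2}.$$
This function is supported in $[-b,b]$ and equals $1$ at zero. Its derivatives up to order four are $O(b^4e^{b^2/2})$. Hence $(1+v^2)^2|G_b(v)|=O(b^5e^{b^2/2})$, which bounds $M_b$.

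Put $\theta_j=\sqrt{2np_j}$. By the noncentral chi-square identity, $(V_j)$ has the law of $(|\theta_j+Z_j|)$, with independent standard normal $Z_j$. Since $G_b$ is even, (2) is even in each $V_j$. We may therefore replace $V_j$ by $\theta_j+Z_j$.

The convolution of $G_b$ with the standard normal law is the density of $U/b$, where $U\sim\phi$. By Fubini's theorem, $\mathbb E\psi^\sharp=\mathbb E\psi(\tilde p)$ with
$$\tilde p_j=(\theta_j+U_j/b)^2/(2n),$$
where the $U_j\sim\phi$ are independent. Expanding the square bounds $\mathbb E|\tilde p_j-p_j|$. ∎

### D.2 Proof of Lemma 5

Write $\mu(x)=(\mu_1(x),\dots,\mu_m(x))$. For any coupling, $q_S=\mathbb P(S_x=S)$ is feasible for $\psi_\alpha(\mu(x))$. So for $\alpha\in\mathcal A$,
$$\mathbb E\sum_xs_x^2\le\mathbb E\sum_x\alpha(S_x)\le\sum_x\psi_\alpha(\mu(x)).$$

Conversely, duality gives functions $f_i$ with $\sum_if_i(x_i)\ge1-c$ and $\sum_i\int f_i\,d\mu_i=A(\mu)$. Replace each $f_i$ in turn by the least function that keeps feasibility. This preserves optimality and makes its oscillation at most $2/m$. Add constants with sum zero so that every $\int f_i\,d\mu_i$ equals $A(\mu)/m$. Then $|f_i|\le3/m$.

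Set $\alpha(S)=\min_x\sum_{i\in S}f_i(x)$. Given a partition, assign each block its minimizing point. Blocks assigned the same point merge, which only increases the sum of squared sizes. Hence $\alpha\in\mathcal A$. Moreover $\psi_\alpha(\mu(x))\le\sum_if_i(x)\mu_i(x)$, and summing over $x$ proves the formula.

For the Lipschitz bound, raise $u_i$ by $h$ by adding $h$ to $q_{\{i\}}$. Lower it by $h$ by deleting $i$ from sets of total weight $h$. Either operation changes the objective by at most $3h/m$. ∎

### D.3 Proof of Lemma 6

**Upper bound in (a).** Fix $H$, and take an optimal $q$ in (3) for each domain. Then $q/\ell$ is a partial coupling of the uniform law on $[\ell]$ with $\mu_i$. Complete it to a coupling, and glue these $m$ couplings along the common index $a$. For the resulting tuple, with $s=(s_x)_x$,
$$\|s\|_2^2\ge2\langle w_a,s\rangle-\|w_a\|_2^2=\frac1m\sum_i\big(2w_a(X_i)-\|w_a\|_2^2\big).$$
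Take expectations. The mass added in the completion contributes a nonnegative amount to $2w_a(X_i)$. Hence $A(\mu)\ge\frac1m\sum_i\Phi_H(p^{H,i})$.

**Lower bound in (a).** Draw independent tuples $X^1,\dots,X^\ell$ from an optimal coupling. Let $w_a$ be the frequency vector $s^a$ of $X^a$, rounded down to multiples of $\delta$. Then
$$2\langle w_a,s^a\rangle-\|w_a\|_2^2=\|s^a\|_2^2-\|s^a-w_a\|_2^2\ge\|s^a\|_2^2-\delta.$$
In domain $i$, put $q_{(a,x)}=\mathbf 1\{X_i^a=x\}$ on the edges. Averaged over $i$, the expected objective in (3) is at least $A(\mu)-\delta$. Only the group constraints can fail.

Fix $i$. Let $N_v=\sum_{e\in v}q_e$, and let $N_x$ be the sum of $N_v$ over the groups at $x$. The excess at a group $v$ at $x$ is at most
$$\Big|N_v-\frac{|v|}{\deg(x)}N_x\Big|+\frac{|v|}{\deg(x)}\big(N_x-\ell\mu_i(x)\big)_+.$$

Condition on the set of edges at $x$. This fixes the groups at $x$, and the $q_e$ on these edges are then independent and identically distributed. The expression inside the absolute value has mean zero and variance at most $|v|$. By Cauchy–Schwarz, the first terms have total expectation at most
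$$\mathbb E\sum_v\sqrt{|v|}\le\sqrt{2k\cdot kD}=\sqrt2\,\delta\ell.$$
Also $N_x\le\#\{a:X_i^a=x\}$, which is binomial with mean $\ell\mu_i(x)$. The second terms therefore have total expectation at most $\sqrt{k\ell}\le\delta\ell$.

Removing the excess costs at most $2/\ell$ per unit, hence at most $5\delta$ in expectation. Some template thus has value at least $A(\mu)-6\delta$.

**Proof of (b).** Let $u_v=\min(\ell p_v,D)$. Since $q_e\le1$ and $|v|\le D$, replacing $\ell p_v$ by $u_v$ does not change (3). Let $v(e)$ be the group containing $e$. By duality, the maximum in (3) is the minimum, over $y$ with coordinates in $[0,2]$, of
$$F(y)=\sum_vu_vy_v+\sum_a\max_{e\ni a}\big(2w_e-y_{v(e)}\big)_+,$$
where an empty maximum is zero. In particular, $\Phi_H$ is 2-Lipschitz.

Let each $a$ with a positive maximum choose its first maximizing edge. Then $F$ has a subgradient whose $v$-th coordinate is $u_v$ minus the number of chosen edges in $v$. This coordinate lies in $[-D,D]$.

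Run projected subgradient descent from $y^1=0$, with $T=16/\delta^4$ iterates and step size $2/(D\sqrt T)$. As there are at most $2k$ groups,
$$0\le\frac1T\sum_{j\le T}F(y^j)-\min F\le\frac{4Dk}{\sqrt T}=\delta\ell.$$
Split $\frac1T\sum_jF(y^j)-\sum_a\|w_a\|_2^2$ into one term for each group and one for each $a$. There are at most $3\ell$ terms, each bounded by $2D$.

Join two groups if they contain edges with the same $a$. This graph has degree at most $D/\delta$. By induction, $y_v^j$ depends only on the coordinates of $p$ within distance $j$ of $v$. The locality claims follow, with $R$ depending only on $\delta$. ∎

## E Proofs of Theorem 2 and Corollary 1

### E.1 Few Domains

Put $b^2=\log k/(4(C_0+1)m)$. If $b<1$, the plug-in bound in (1) suffices. Otherwise $(2M_b)^m\le k^{1/4}$. Take $n=\lceil C_1k/(\epsilon^2b^2)\rceil$, with a large absolute constant $C_1$.

From $2n$ samples per domain we can produce independent counts $\mathrm{Poi}(n\mu_i(x))$, except with probability $me^{-n/3}\le0.1$.

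Let $\mathcal A'\subset\mathcal A$ be a net of accuracy $\epsilon/(3m)$ in the supremum norm, with $|\mathcal A'|\le(19m/\epsilon)^{2^m}$. Since $|\psi_\alpha(u)-\psi_{\alpha'}(u)|\le\|\alpha-\alpha'\|_\infty\|u\|_1$, restricting Lemma 5 to $\mathcal A'$ changes the value by at most $\epsilon/3$. Output
$$\hat W=1-\min_{\alpha\in\mathcal A'}\sum_x\psi^\sharp_{\alpha,x},$$
where $\psi^\sharp_{\alpha,x}$ is (2), applied to $\psi_\alpha$ and the $m$ counts at $x$.

**Bias.** By Lemmas 4 and 5 and Cauchy–Schwarz, each sum has bias at most
$$3C_0\Big(\sqrt{\frac k{nb^2}}+\frac k{nb^2}\Big)\le\epsilon/3.$$

**Fluctuations.** Use the Gaussian representation of D.1, with $\theta_{x,i}=\sqrt{2n\mu_i(x)}$. The inequality
$$|(\theta+Z+v)^2-\theta^2|\le2(1+\theta)(1+Z^2)(1+v^2)$$
and the Lipschitz bound give
$$|\psi^\sharp_{\alpha,x}-\psi_\alpha(\mu(x))|\le\frac{3M_b^m}{mn}\sum_i(1+\theta_{x,i})(1+Z_{x,i}^2).$$
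The left side has subexponential norm $O(M_b^m\rho_x/n)$, where $\rho_x=\frac1m\sum_i(1+\theta_{x,i})$ and $\sum_x\rho_x^2\le2k+4n$.

The terms for different $x$ are independent. Apply Bernstein's inequality with $y=\log|\mathcal A'|+5$, which is $O(2^m\log k)$ because $\epsilon\ge1/k$. With probability at least $0.9$, all the sums deviate from their means by at most
$$C(2M_b)^m\log k\,\frac{\sqrt{k+n}}n\le C'\epsilon\,k^{-1/4}\log^2k\le\epsilon/3.$$
The total error is at most $\epsilon$ with probability at least $0.8$. This proves Theorem 2(a). ∎

### E.2 Many Domains

Put $\delta=1/\lceil10/\epsilon\rceil$. If $k$ or $m/\log k$ is bounded by a constant depending on $\delta$, the plug-in bound suffices. Assume that both are large. Run Algorithm 1 with
$$b^2=\frac{\min\{\log(m/\log k),\sqrt k\}}{4C_0R}\ge1,\qquad n=\lceil C_2k/b^2\rceil,$$
where $C_2=C_2(\delta)\ge1$ is large. Then $4\sqrt k\le n=O_\epsilon(\sqrt k+k/L)$, and
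$$M_b^{2R}\le\min\big\{(m/\log k)^{1/2},\ e^{\sqrt k/2}\big\}. \tag{10}$$

First suppose that unlimited samples are available in Step 1, so that no domain is skipped. For fixed $H$, Poisson thinning makes the group counts independent, with laws $\mathrm{Poi}(np_v^{H,i})$. Since $\int G_b=1$, the coordinates on which $\psi_j$ does not depend integrate out of (2). Hence $|\psi_j^\sharp|\le2DM_b^R$.

**Bias.** By Lemmas 4 and 6(b),
$$|\mathbb E\hat\Phi_{H,i}-\Phi_H(p^{H,i})|\le\delta+2C_0\Big(\sqrt{\frac{2k}{nb^2}}+\frac{2k}{nb^2}\Big)\le2\delta.$$

**Fluctuations.** The average $\frac1m\sum_i\hat\Phi_{H,i}$ is a function of at most $2km$ independent variables $V_{v,i}$. Changing one of them changes it by at most $4DRM_b^R/(\ell m)$. By McDiarmid's inequality and (10), it deviates from its mean by more than $\delta$ with probability at most
$$2\exp\big(-c_\delta km/M_b^{2R}\big)\le2\exp\big(-c_\delta\,k\log k\,(m/\log k)^{1/2}\big).$$
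There are at most $\exp(\delta^{-4}k\log(k+1))$ templates. Since $m/\log k$ is large, with probability at least $0.9$ no template deviates by more than $\delta$. By Lemma 6(a), the error is then at most $9\delta$.

**Fixed sample size.** In the actual algorithm, a domain is skipped with probability at most $e^{-n/3}\le e^{-\sqrt k}$. We have $|\hat\Phi_{H,i}|\le6DM_b^R$ for every $H$. So skipping changes the output by at most $6DM_b^R$ times the fraction of skipped domains. By (10), this change has expectation at most $6De^{-3\sqrt k/4}\le\delta/10$. It is at most $\delta$ with probability at least $0.9$.

The total error is at most $10\delta\le\epsilon$ with probability at least $0.8$. This proves Theorem 2(b). ∎

### E.3 Proof of Corollary 1

For $m\le\log k$ we have $L\asymp(\log k)/m$. Theorems 1 and 2 then give (b), and give (a) for the equidistant metric when $k\ge1/\epsilon$. When $k<1/\epsilon$, the upper bound in (a) follows from (1).

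For a metric with nonzero distances in $[1,1+\epsilon/2]$, the distance differs from $W$ by at most $\epsilon/2$. It therefore suffices to estimate $W$ to accuracy $\epsilon/2$. Theorem 1 supplies the lower bound, since $\epsilon/2\le0.001$.

For (c), combine (1) with Theorem 1 at $m=\lceil\log k\rceil$, where $L=O(1)$. ∎
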